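\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption*}{Assumption}
\newtheorem*{definition*}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. #2}\par\nopagebreak}

\title{Designing Social Learning: When One Pool Is Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the commitment model of Smirnov and Starkov, in which consumers buy a product of high or low quality selfishly and review it altruistically. Their main theorem says that reviewers pool one interval of moderate experiences and reveal all others. We show that this statement is false, and we replace it. For every atomless likelihood ratio with full support, all equilibria, Markov or not, share one value and one stopping rule, and a reviewer can attain this value with a family of pools that each use at most two messages. The number of pools required can be arbitrarily large. For a class of regular signals that includes the normal ones, very good experiences are revealed at every discount factor. In this class a single pool is uniquely optimal for impatient reviewers and strictly suboptimal for patient ones. With normal utilities, it is optimal at every variance if the discount factor is at most $e^{-1/3}$.
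\end{abstract}

\section{Introduction}

A product review does two jobs. It tells the next consumer whether to buy, and it sets the belief from which she must argue when her own turn comes to write. A reviewer who cares about all future consumers has to keep both in mind, because a product that nobody buys generates no further information.

\citet{SS} model this problem with two quality levels and an infinite sequence of consumers, each of whom commits to a way of reporting her experience. Their Theorem~1 states that the equilibrium has a \emph{single pool}. Experiences in one interval receive a common review, which leaves the next consumer just willing to buy, and all other experiences are reported truthfully. In particular, nobody adds noise in order to make a later reviewer's task easier. The theorem is stated for every discount factor and for all smooth signals with an unbounded monotone likelihood ratio.

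We show that the second job of a review does affect its optimal form. When the public belief is just too low to survive one piece of bad news, the next reviewer must distort her report to keep the market open. When it is slightly higher, she has optimism to spare. Her predecessor can pool the two situations and put the spare optimism to use, even though the next consumer would buy in both.

We obtain three results. Theorem~\ref{thm:general} gives the form of equilibrium communication whenever the likelihood ratio is atomless with full support. It needs neither smooth densities nor a restriction to stationary Markov equilibria. The market closes below a unique cutoff, and the experiences above the cutoff are garbled within a family of pools.

Theorem~\ref{thm:regular}, the main result, treats \emph{regular} signals. These are signals whose log-likelihood ratio has a log-density with second derivative between two negative constants, as is the case for normal utilities. At every discount factor, all private beliefs above a fixed level are revealed exactly, whatever the public belief. Under an explicit condition, which holds for impatient reviewers, there is a single pool and both of its ends fall as the public belief rises. For patient reviewers the single-pool norm is not an equilibrium, and it yields strictly lower welfare. Theorem~1 of \citet{SS} therefore fails for normal utilities of any given variance once the discount factor is close to one.

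Theorem~\ref{thm:many} shows that, without regularity, no bound on the number of pools is possible. This is so at every discount factor and under all the assumptions of \citet{SS}.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:example} gives an example, Section~\ref{sec:results} states the results, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{Literature Review}\label{sec:lit}

The model, the single-pool strategy and the insight that some pooling around the purchase threshold is desirable are due to \citet{SS}. Their proof relies on the last of their supplementary lemmas. It asserts that, among beliefs that induce a purchase, a reviewer always prefers to pass on her true one, and it deduces that the continuation value is convex. The reason given is that a successor with the true belief shares the reviewer's objective. However, the public belief also determines which purchases the successor can induce, so changing it changes her feasible set. We show that convexity can fail, and where it holds we prove it by a different argument. Our counterexamples do not concern their three-period example or their results on cheap talk. Nor do they concern \citet{BV}, who obtain polarized disclosure in a related three-period model with hard information.

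In \citet{KMP} and \citet{CH}, exploration is encouraged by a recommender who remembers what she has not disclosed. Recent work with such a designer includes \citet{LL}, where agents can wait, and \citet{KL}, where they choose between two uncertain products. Here, withheld information is lost, so the public belief is the only thing one reviewer can hand to the next.

Given the continuation value, each reviewer faces a linear persuasion problem. We use the price functions of \citet{DM}, with the existence theorem of \citet{DK}. That two messages per interval suffice in such problems is the bi-pooling principle of \citet{KMS} and \citet{ABSY}. Theorem~\ref{thm:general} combines these static tools with bounds on the endogenous continuation value. The main work lies in determining the curvature of that value, on which the static theory is silent.

\section{The Model}\label{sec:model}

\subsection{Primitives}

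Quality is $\theta\in\{L,H\}$, the price is $c\in(L,H)$, and the discount factor is $\beta\in(0,1)$. Consumer $C_t$, $t\in\mathbb N$, holds the public belief $p_t$ that $\theta=H$. She buys if and only if $p_t\geqslant\bar p:=(c-L)/(H-L)$. A purchase yields $v_t-c$, where the $v_t$ are conditionally independent draws from a distribution $F_\theta$ with mean $\theta$. Throughout, $\E$ and $\PP$ are \emph{conditional on $\theta=L$}, and $\E_H$ is conditional on $\theta=H$. We maintain the following assumption.

\begin{assumption*}
$F_H$ and $F_L$ are mutually absolutely continuous. The law of $\Lambda:=\frac{dF_H}{dF_L}(v)$ is atomless and has full support on $(0,\infty)$.
\end{assumption*}

\citet{SS} assume bounded $C^1$ densities on a common open interval, with a continuous, strictly increasing log-likelihood ratio that is unbounded in both directions. This implies our assumption. When $\Lambda$ has a density $g$, we write $g_z(x)=g(x/z)/z$ for the density of $z\Lambda$.

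\begin{definition*}
Signals are \emph{regular} if $\ln\Lambda$ has a positive $C^2$ density $k$ on $\mathbb R$ and there are constants with $0<\underline J\leqslant-(\ln k)''\leqslant J<\infty$.
\end{definition*}

If $v\sim\mathcal N(\theta,\sigma^2)$ and $d=(H-L)/\sigma$, then $\ln\Lambda\sim\mathcal N(-d^2/2,d^2)$. Normal utilities are thus regular, with $J=d^{-2}$.

\subsection{Histories, State Variables, Strategies}

Before seeing $v_t$, a buyer publicly commits to a communication strategy, which maps $v_t$ to a possibly random message in $[0,1]$. The public history records all past strategies and messages. Each message is interpreted by Bayes' rule under the announced strategy. The buyer's private posterior is $b_t$, and her review is \emph{truthful} if $p_{t+1}=b_t$. A strategy has a \emph{single pool} if, for some $0<l<\bar p<r<1$, it induces $p_{t+1}=\bar p$ when $b_t\in(l,r)$ and is truthful otherwise.

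It is convenient to measure beliefs by the normalized odds
\[
z(p)=\frac{p}{1-p}\cdot\frac{1-\bar p}{\bar p},
\]
so that a consumer buys if and only if $z\geqslant1$. At public odds $z$, the private odds are $B=z\Lambda$ and the next public odds are $Z=\E[B\mid\text{message}]$. A reviewer can thus choose any $Z$ with $\E[B\mid Z]=Z$.

\subsection{Maximization Problem and Equilibrium Definition}

\begin{definition*}
An \emph{equilibrium} is a measurable profile of communication strategies in which, after every history, the reviewer maximizes the expected discounted utility of all later consumers. It is \emph{stationary} if strategies depend only on $p_t$.
\end{definition*}

Start from belief $p$. Let $\zeta_t$ be the public odds after $t$ further purchases, and let $\tau=\inf\{t:\zeta_t<1\}$. Terms multiplied by $\beta^\infty$ are zero. A change of measure gives $z(p)\E_H\beta^\tau=\E[\beta^\tau\zeta_\tau]$. Hence welfare, including that of the current consumer, is
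\begin{equation}\label{eq:welfare}
V=\frac{pH+(1-p)L-c}{1-\beta}+\frac{(1-p)(c-L)}{1-\beta}\,\E\big[\beta^\tau(1-\zeta_\tau)\big].
\end{equation}
Every reviewer therefore maximizes the \emph{exit value} $\E[\beta^\tau(1-\zeta_\tau)]$. Its Bellman equation is
\begin{equation}\label{eq:bellman}
u(z)=1-z\quad(z<1),\qquad u(z)=\beta\max_{Z:\ \E[z\Lambda\mid Z]=Z}\E u(Z)\quad(z\geqslant1).
\end{equation}
Welfare is convex in $p$ on an interval if and only if $u$ is convex on the corresponding interval of odds.

As a benchmark, a planner who could compel purchases would gain from experimenting exactly when the odds exceed
\begin{equation}\label{eq:fb}
z^*:=\inf_{\tau\geqslant1}\frac{1-\E\beta^\tau}{1-\E_H\beta^\tau}\in[1-\beta,1).
\end{equation}
The infimum is over randomized stopping times of the sequence of experiences. Let $p^*$ be the belief with odds $z^*$.

\section{An Example with Conclusive Good News}\label{sec:example}

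This section is informal. Its signal is a limit of admissible ones, and formula \eqref{eq:stairs} is proved for that limit in the Appendix.

Suppose that a bad product always disappoints, while a good one disappoints half of the time. A disappointment halves the odds. If $z\in[1,2)$, the reviewer can report it and close the market. Alternatively, she can mix in enough good experiences to hold the odds at $1$. If $z\geqslant2$, the market survives a truthful report. The resulting exit value is
\begin{equation}\label{eq:stairs}
w(z)=\beta\max\{1-z/2,\ \beta/2\}\quad(1\leqslant z\leqslant2),\qquad w(2z)=\beta w(z)\quad(z\geqslant1).
\end{equation}
This function is flat just to the left of each of $2,4,8,\dots$ and strictly decreasing just to the right. Each of these points is a concave kink. A reviewer whose private odds could fall on either side of a kink would gain by pooling across it. There is one such opportunity for each number of disappointments that the product can survive.

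\section{Infinite-Horizon Model with Commitment}\label{sec:results}

Statements about realized reviews are meant almost surely. We begin with what holds for all admissible signals.

\begin{theorem}\label{thm:general}
A stationary equilibrium exists, and every equilibrium maximizes welfare among all profiles of communication strategies. For each $p\in[\bar p,1)$ there are cutoffs $p^*\leqslant l(p)<\bar p<r(p)<1$ and an at most countable family of disjoint open intervals, called \emph{pools}, the lowest of which is $(l(p),r(p))$. In every equilibrium, after every history with $p_t=p$:
\begin{enumerate}
\item $C_{t+1}$ buys if and only if $b_t>l(p)$.
\item If $b_t$ lies in a pool, then $p_{t+1}$ lies in the same pool. In each pool, $p_{t+1}\ne b_t$ with positive probability.
\item One of $C_t$'s optimal strategies is truthful outside the pools and uses at most two messages in each pool.
\end{enumerate}
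\end{theorem}

Whether the lowest pool is the only one depends on how easily it adjusts to the public belief. If few experiences lie near its ends, the ends must move far to keep the next consumer indifferent. Variation in the public belief is then costly, and earlier reviewers may wish to reduce it. The next condition rules this out.

\begin{proposition}\label{prop:single}
Let $\Lambda$ have a continuous positive density. Suppose that
\begin{equation}\label{eq:ends}
\int_l^r g_z(x)\,dx<2\big[\,l(1-l)g_z(l)+r(r-1)g_z(r)\,\big]
\end{equation}
whenever $z\geqslant1$, $z^*\leqslant l<1<r<\infty$ and $\E[z\Lambda\mid l<z\Lambda<r]=1$. Then $u$ is strictly convex on $[1,\infty)$. In every equilibrium the reviewer uses the single pool $(l(p_t),r(p_t))$, up to the wording of reviews that close the market.
\end{proposition}

For the main result, let $\bar r>1$ solve $\E[\Lambda\mid z^*<\Lambda<\bar r]=1$.

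\begin{theorem}\label{thm:regular}
Fix regular signals.
\begin{enumerate}
\item For every $\beta\in(0,1)$ there is $\bar b<1$ such that, in every equilibrium and at every $p_t\in[\bar p,1)$, all $b_t>\bar b$ are reported truthfully.
\item If $J\ln^2(\bar r/z^*)<6$, the conclusions of Proposition~\ref{prop:single} hold, and $l(p)$ and $r(p)$ are strictly decreasing in $p$. This condition holds for all small enough $\beta$. For normal utilities it holds whenever $\beta\leqslant e^{-1/3}$ or $\beta<1-e^{-d\sqrt{3/2}}$.
\item There is $\bar\beta<1$ such that the following holds for each $\beta>\bar\beta$. Equilibrium welfare is not convex on $[\bar p,1)$. In every equilibrium, at all $p_t$ close enough to $1$, the event $\{p_{t+1}>\bar p,\ p_{t+1}\ne b_t\}$ has positive probability. From every prior in $[\bar p,1)$, every profile of single-pool strategies yields strictly less than equilibrium welfare.
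\end{enumerate}
\end{theorem}

The example shows why part~1 needs proof: there, the effect of the purchase threshold recurs at arbitrarily high beliefs. With regular signals it is smoothed out. We show that $u$ is asymptotic to a power of $z$, so that pools near a high public belief are short. A short pool adjusts cheaply to the public belief, and this makes $u$ strictly convex at high odds.

Part~3 reflects the behavior of a patient society, which closes the market only after a rare and very bad experience. With thin tails, such an experience is far more likely to be decisive at odds $1$ than at any fixed higher odds. Odds above $1$ therefore cost at least one period of delay in removing a bad product. Odds slightly above $1$ cost barely more than one period, since a rare enthusiastic review can absorb the excess optimism. Much higher odds cost strictly more. A concave delay cost cannot have all three properties, so $u$ is not convex.

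Without regularity, impatience does not limit the number of pools.

\begin{theorem}\label{thm:many}
Fix $0\leqslant L<c<H$, $\beta\in(0,1)$ and $N\in\mathbb N$. There are $F_L$ and $F_H$ satisfying all assumptions of \citet{SS} for which the family in Theorem~\ref{thm:general} has at least $N$ pools at every $p$ close enough to $1$.
\end{theorem}

\section{Conclusion}\label{sec:con}

Altruistic reviewers have two reasons to be vague: to persuade the next consumer, and to help her persuade those who follow. With regular signals, only the first operates when reviewers are impatient, both operate when they are patient, and neither affects the best experiences. We have not located the exact set of discount factors at which the single pool fails. We also leave open whether regular signals always produce finitely many pools, and whether a second message within a pool is ever indispensable.

\begin{thebibliography}{99}
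\bibitem[Arieli et~al.(2023)]{ABSY} I.~Arieli, Y.~Babichenko, R.~Smorodinsky, and T.~Yamashita. Optimal persuasion via bi-pooling. \emph{Theoretical Economics}, 18(1):15--36, 2023.
\bibitem[B\'enabou and Vellodi(2025)]{BV} R.~B\'enabou and N.~Vellodi. (Pro-)social learning and strategic disclosure. \emph{American Economic Journal: Microeconomics}, 17(4):102--125, 2025.
\bibitem[Bertsekas and Shreve(1978)]{BS} D.~Bertsekas and S.~Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem[Che and H\"orner(2018)]{CH} Y.-K. Che and J.~H\"orner. Recommender systems as mechanisms for social learning. \emph{Quarterly Journal of Economics}, 133(2):871--925, 2018.
\bibitem[Dizdar and Kov\'a\v{c}(2020)]{DK} D.~Dizdar and E.~Kov\'a\v{c}. A simple proof of strong duality in the linear persuasion problem. \emph{Games and Economic Behavior}, 122:407--412, 2020.
\bibitem[Dworczak and Martini(2019)]{DM} P.~Dworczak and G.~Martini. The simple economics of optimal persuasion. \emph{Journal of Political Economy}, 127(5):1993--2048, 2019.
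\bibitem[Feller(1971)]{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, 2nd edition, 1971.
\bibitem[Kleiner et~al.(2021)]{KMS} A.~Kleiner, B.~Moldovanu, and P.~Strack. Extreme points and majorization: Economic applications. \emph{Econometrica}, 89(4):1557--1593, 2021.
\bibitem[Koh and Li(2026)]{KL} A.~Koh and R.~Li. Balanced social learning. arXiv:2610.25814, 2026.
\bibitem[Kremer et~al.(2014)]{KMP} I.~Kremer, Y.~Mansour, and M.~Perry. Implementing the ``wisdom of the crowd''. \emph{Journal of Political Economy}, 122(5):988--1012, 2014.
\bibitem[Lyu and Liao(2026)]{LL} C.~Lyu and L.~Liao. Information design for social learning with patient agents. PHBS Working Paper 20260301, 2026.
\bibitem[Smirnov and Starkov(2024)]{SS} A.~Smirnov and E.~Starkov. Designing social learning. arXiv:2405.05744, 2024. Version of April 2025.
\end{thebibliography}

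\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Supplementary Lemmas}

All cutoffs and pools are now measured in odds. Let $u_0(x)=(1-x)^+$, and obtain $u_{n+1}$ by putting $u_n$ in the right-hand side of \eqref{eq:bellman}. We write $u_\infty=u$, with $\infty+1=\infty$. \emph{Problem $(n,z)$} is the maximization of $\E u_n(Z)$ when $B=z\Lambda$ and $z\geqslant1$. On $[1,\infty)$, the function $u_1(z)=\beta\E(1-z\Lambda)^+$ is positive, differentiable, convex and strictly decreasing.

\begin{lemma}\label{lem:dp}
The $u_n$ are upper semicontinuous, take values in $[0,1]$, and increase uniformly to a solution $u$ of \eqref{eq:bellman}. For $n\leqslant\infty$, problem $(n,z)$ has a solution, and $u_n(z)$ is the maximum of $\E[\beta^\tau(1-\zeta_\tau);\tau\leqslant n]$ over all profiles. A stationary equilibrium exists. In every equilibrium, the exit value at odds $z$ is $u(z)$, and each reviewer solves problem $(\infty,z)$.
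\end{lemma}

\begin{proof}
Write $Z=zY$. The joint laws of $(\Lambda,Y)$ with $\E[\Lambda\mid Y]=Y$ form a weakly compact set, by uniform integrability. This set does not depend on $z$. If $f$ is bounded and upper semicontinuous, then $\E f(zY)$ is jointly upper semicontinuous in $z$ and the law. Its maximum is therefore upper semicontinuous and is attained by a Borel selection \citep[Proposition~7.33]{BS}. So the Bellman operator is a monotone $\beta$-contraction on upper semicontinuous functions with values in $[0,1]$. Also $u_1\geqslant u_0$. Iterating the recursion gives the formula for $u_n$, and a selection for $u$ is a stationary equilibrium.

In any equilibrium, let $U(R)\in[0,1]$ be the exit value after history $R$. It equals $u(z(R))$ if the market has closed. Otherwise $U(R)=\beta\max\E U(R')$, where $R'$ is the next history and the maximum is over the current reviewer's strategies. Hence $\sup_R|U(R)-u(z(R))|$ is at most $\beta$ times itself, and so is zero.
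\end{proof}

From now on $1\leqslant n\leqslant\infty$.

\begin{lemma}\label{lem:line}
For $z\geqslant1$, take a profile attaining $u_n(z)$, and reset $\tau=\infty$ if $\tau>n$. Let $\alpha_n(z)=\E\beta^\tau$ and $\gamma_n(z)=\E_H\beta^\tau$. Then $z\gamma_n(z)\leqslant\alpha_n(z)\leqslant\beta$, and
\[
u_n(x)\geqslant\alpha_n(z)-\gamma_n(z)x\quad\text{for all }x\geqslant z,\quad\text{with equality at }x=z.
\]
\end{lemma}

\begin{proof}
The identity $z\gamma_n(z)=\E[\beta^\tau\zeta_\tau]$ gives the first claim and the equality. Starting from $x\geqslant z$, use the same reporting rules until $\tau$. All public odds are multiplied by $x/z$, so every purchase before $\tau$ still takes place. The exit value at $\tau$ is at least $1-(x/z)\zeta_\tau$, and exit values are always nonnegative.
\end{proof}

We use the following duality theorem of \citet{DK}. Let $b$ be atomless with full support on $[0,1]$. Let $f$ be bounded, upper semicontinuous, and Lipschitz near $0$ and $1$. Then there is a continuous convex $\Pi\geqslant f$ such that the mean of $\Pi(b)$ equals the largest mean of $f$ over all mean-preserving contractions of the law of $b$.

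\begin{lemma}\label{lem:price}
The function $u_n$ is strictly decreasing on $[1,\infty)$, and
\begin{equation}\label{eq:lip}
u_n(z)-u_n(x)\leqslant\alpha_n(z)(x-z)/z\qquad(1\leqslant z\leqslant x).
\end{equation}
Each problem $(n,z)$ has a \emph{price}: a continuous, convex, nonincreasing $\pi\geqslant u_n$ on $[0,\infty)$ with
\begin{equation}\label{eq:touch}
u_{n+1}(x)\leqslant\beta\E\pi(x\Lambda)\quad\text{for all }x\geqslant1,\quad\text{with equality at }x=z.
\end{equation}
No other continuous convex function lies between $u_n$ and $\pi$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:line} gives \eqref{eq:lip}. Suppose that $u_n$ is nonincreasing on $[1,\infty)$, as it is for $n=1$. Then $|xu_n'(x)|\leqslant1$ almost everywhere. So $f(p)=(1-p)u_n(z(p))$, with $f(1)=0$, meets the hypotheses of the duality theorem. Apply it to the unconditional law of $b_t$, and set $\pi(z(p))=\Pi(p)/(1-p)$. This transformation preserves convexity. It turns unconditional means into means under $\PP$, up to the factor $1-p_t$. This gives the equality in \eqref{eq:touch}, and Jensen's inequality gives the rest. A smaller convex majorant would have a smaller mean by full support, contradicting Jensen's inequality.

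If $\pi'(1+)>0$, then $\pi>u_n$ on $(1,\infty)$, so an optimal $Z$ is at most $1$. As $\E Z=z\geqslant1$, this forces $Z=z=1$. Then $u_{n+1}(1)=\beta u_n(1)<u_n(1)$, which is false. So $\pi$ is nonincreasing on $[0,1]$. If it rose later, making it constant beyond its minimizer would give a smaller convex majorant. Thus $\pi$ is nonincreasing.

It is not constant, since $\pi(0)\geqslant1>\max\E u_n(Z)$. By \eqref{eq:touch} and full support, $u_{n+1}(x)<u_{n+1}(z)$ for $x>z$. Induction covers all finite $n$. The limit $u$ is nonincreasing, so the same argument covers $n=\infty$.
\end{proof}

Fix a price for each problem. A \emph{block} is a maximal open interval on which $\pi$ is affine, and its \emph{mean} is the mean of $B$ conditional on lying in it. A \emph{contact point} is an $m$ with $\pi(m)=u_n(m)$. A \emph{pool} is a block that does not consist entirely of contact points.

\begin{lemma}\label{lem:blocks}
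In problem $(n,z)$:
\begin{enumerate}
\item[(a)] $Z$ is optimal if and only if, almost surely, $Z$ is a contact point and either $Z=B$ or $Z$ and $B$ lie in the same block. Each block contains contact points weakly below and weakly above its mean. Almost every value of $B$ outside the pools is a contact point.
\item[(b)] There is a pool $(l,r)$ with $z^*\leqslant l\leqslant1-u_n(1)$ and $r>1$. On $[0,l]$ we have $\pi(x)=1-x$. There is no contact point in $(l,1)$.
\item[(c)] Every pool $(x_1,x_2)$ is bounded, and each contact point $m$ in it satisfies $u_n(x_1\vee1)\leqslant\alpha_n(m)$.
\item[(d)] Some deterministic optimal strategy is truthful outside the pools and uses at most two messages in each pool. The lower, or only, message is sent on a right neighborhood of the pool's left end. We call this strategy \emph{canonical}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gap $\E\pi(B)-\E u_n(Z)$ is the sum of the nonnegative terms $\E[\pi(B)-\pi(Z)]$ and $\E[\pi(Z)-u_n(Z)]$. The first vanishes exactly when, given $Z$, the variable $B$ stays where $\pi$ coincides with a supporting line at $Z$. That set is $\{Z\}$ or the closure of a block. Almost surely $B$ is not an endpoint of a block. This proves the characterization. The other claims follow by applying it to an optimal $Z$.

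(b) Let $\lambda(x)=\pi(1)-s(x-1)$, where $s=-\pi'(1+)\geqslant0$. Since $\lambda(1)>0$, replacing $\pi$ by $\max\{1-x,\lambda(x)\}$ on $[0,1]$ leaves a convex majorant of $u_n$. By minimality this changes nothing. So some block $(l,r)$ has $l<1\leqslant r$ and $\pi=\lambda>1-x$ on $(l,1)$. By (a) it contains a contact point $m\geqslant1$, and hence $r>1$.

Lemma~\ref{lem:line} gives $\lambda(x)\geqslant\alpha_n(m)-\gamma_n(m)x$ just to the right of $m$, with equality at $m$. Both sides are affine, so
\begin{equation}\label{eq:below}
\lambda(x)\leqslant\alpha_n(m)-\gamma_n(m)x\qquad(x\leqslant m).
\end{equation}
Together with $1-l\leqslant\lambda(l)$, this yields $l\geqslant(1-\alpha_n(m))/(1-\gamma_n(m))\geqslant z^*>0$. Thus $\pi=1-x$ on $[0,l]$, and $1-l=\lambda(l)\geqslant\lambda(1)\geqslant u_n(1)$. It also follows that $s<1$ and that $\pi$ is $1$-Lipschitz.

(c) The proof of \eqref{eq:below} applies to the line of any pool and any contact point in it. So $u_n(x_1\vee1)\leqslant\pi(x_1\vee1)\leqslant\alpha_n(m)$. On an unbounded pool, the nonnegative and nonincreasing function $\pi$ would be constant. The mean of that pool would exceed $x_1\vee1$, so some $m>x_1\vee1$ would have $u_n(m)\geqslant u_n(x_1\vee1)$. This contradicts Lemma~\ref{lem:price}.

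(d) This is the bi-pooling argument. If the mean of a pool is a contact point, use one message. Otherwise let $m_1<m_2$ be the nearest contact points on its two sides. An optimal $Z$ avoids $(m_1,m_2)$. So, conditional on the pool, the law on $\{m_1,m_2\}$ with the same mean is a contraction of $Z$, and hence of $B$. Let $q$ be its weight on $m_2$. The top $q$-fraction of the pool has mean at least $m_2$, and the bottom $q$-fraction has mean below $m_2$. By continuity, some subinterval of conditional mass $q$, not starting at the left end, has mean $m_2$. Its complement in the pool has mean $m_1$. The resulting strategy is optimal by (a).
\end{proof}

For a continuous $f$ on an open subinterval of $(0,\infty)$, put
\[
Df(z)=\liminf_{\eps\to0}\ \eps^{-2}\big[f((1+\eps)z)+f((1-\eps)z)-2f(z)\big].
\]
We use Schwarz's criterion: if $Df>0$ everywhere, then $f$ is strictly convex. Indeed, otherwise $f$ minus some affine function has an interior local maximum. By adding $C^2$ functions to $f$, it follows that $Df\geqslant-\chi$, with $\chi$ continuous, implies $z^2f''\geqslant-\chi$ in the sense of distributions.

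\begin{lemma}\label{lem:regular}
Suppose that signals are regular.
\begin{enumerate}
\item[(a)] All real powers of $\Lambda$ are integrable. There is $\kappa>0$ with $\beta\E\Lambda^{-\kappa}=1$, and $\E[\Lambda^{-\kappa}\ln\Lambda]<0$.
\item[(b)] $\E[z\Lambda\mid l<z\Lambda<r]$ is strictly increasing in $z$, $l$ and $r$. If it equals $1$, with $z\geqslant1$ and $l\geqslant z^*$, then $r\leqslant\bar r$.
\item[(c)] Let $G(y)=\PP(\Lambda\leqslant y)$ and $\Gamma(y)=\E(y-\Lambda)^+$. For $a\in(0,1)$, both $G(ay)/G(y)$ and $\Gamma(ay)/\Gamma(y)$ tend to $0$ as $y\to0$.
\item[(d)] There is a constant $C$, independent of $n$ and $z$, such that in problem $(n,z)$ every feasible $Z$ satisfies
\[
\frac{\PP(Z=1)^2}{(1-l)^2g_z(l)}\leqslant Cz^{-\kappa-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The density $k$ has sub-Gaussian tails. The convex function $a\mapsto\E\Lambda^{-a}$ equals $1$ at $0$ and tends to infinity with $a$, which gives (a). Since $g_z(x)=k(\ln x-\ln z)/x$, strict log-concavity makes $g_z$ increase strictly with $z$ in the likelihood ratio order. This gives (b). Since $(\ln k)'\to+\infty$ at $-\infty$, we have $g(ay)/g(y)\to0$. Integration gives (c).

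For (d), Markov's inequality conditional on $Z=1$ gives $\PP(Z=1)\leqslant2\PP(B\leqslant2)$. By log-concavity this is at most a constant times $k(\ln2-\ln z)$. Also $1-l\geqslant u_1(1)$ and $g_z(l)\geqslant k(\ln l-\ln z)$. As $(\ln k)'$ grows at most linearly, $k(y-\ln z)/k(-\ln z)$ lies between two fixed powers of $2z$ for $y\in[\ln z^*,\ln2]$. The ratio in (d) is thus at most a constant times a fixed power of $2z$ times $k(-\ln z)$. This decays faster than every power of $z$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:general} and Proposition \ref{prop:single}}

Theorem~\ref{thm:general} follows from \eqref{eq:welfare}, Lemma~\ref{lem:dp}, and Lemma~\ref{lem:blocks} with $n=\infty$. For its second part, note that each pool contains an interval on which $\pi>u$, and that $Z\ne B$ when $B$ falls there. We turn to Proposition~\ref{prop:single}.

\step{1}{If $u_n$ is convex on $[1,\infty)$, a single pool solves problem $(n,z)$.}
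A convex function that lies below a line on an interval and touches it at an interior point coincides with it. So $(l,r)$ is the only pool, and $\pi=u_n$ on $[r,\infty)$. Either $1$ is its only contact point, in which case its mean is $1$, or $\pi=u_n$ on $[1,r]$. In the second case, lower $r$ until the mean is $1$. In both cases it is optimal to pool $(l,r)$ and reveal the rest. Moreover, the line $\lambda$ of the pool, with slope $-s$, satisfies
\begin{equation}\label{eq:three}
\lambda(l)=1-l,\qquad\lambda(1)=u_n(1),\qquad\lambda(r)=u_n(r).
\end{equation}

\step{2}{If $u_n$ is convex on $[1,\infty)$, then $u_{n+1}$ is strictly convex there.}
First, $u_n$ is differentiable on $(1,\infty)$. For $n>1$ this holds because it is convex and, by \eqref{eq:touch}, is touched from above at each point by a differentiable function.

Fix $z>1$ and the pool $(l,r)$ from Step~1. Write \eqref{eq:ends} as $M<2A$, and let $\rho=M/A\in(0,2)$. At public odds $(1+\eps)z$, the private odds are $(1+\eps)B$. Pool the event $B\in((1-\delta)l,(1-\delta)r)$ and reveal the rest, where $\delta$ solves
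\[
\int_{(1-\delta)l}^{(1-\delta)r}\big((1+\eps)x-1\big)g_z(x)\,dx=0.
\]
At the origin, the left side has partial derivatives $M$ in $\eps$ and $-A$ in $\delta$. So $\delta=\rho\eps+o(\eps)$.

The pooled message induces odds $1$, so its payoff is the integral of $\lambda((1+\eps)x)$ over the pooled event. With $x_\eps=(1+\eps)x$, the expected value of $u_n$ is therefore
\[
\Psi(\eps)+\int_{(1-\delta)l}^{l}\big[\lambda(x_\eps)-1+x_\eps\big]g_z\,dx+\int_{(1-\delta)r}^{r}\big[u_n(x_\eps)-\lambda(x_\eps)\big]g_z\,dx,
\]
where
\[
\Psi(\eps)=\int_0^l(1-x_\eps)g_z\,dx+\int_l^r\lambda(x_\eps)g_z\,dx+\int_r^\infty u_n(x_\eps)g_z\,dx.
\]
The function $\Psi$ is convex near $0$, and $\beta\Psi(0)=u_{n+1}(z)$. By \eqref{eq:three}, the two remaining integrals sum to
\[
\Big(\rho-\frac{\rho^2}{2}\Big)\Big[(1-s)l^2g_z(l)+\big(s+u_n'(r)\big)r^2g_z(r)\Big]\eps^2+o(\eps^2).
\]
Here $s<1$, and $s+u_n'(r)\geqslant0$ by convexity and \eqref{eq:three}. Hence $Du_{n+1}(z)>0$.

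\step{3}{The equilibrium strategy is unique.}
By induction every $u_n$ is convex on $[1,\infty)$, and so is the limit $u$. Step~2 with $n=\infty$ makes $u$ strictly convex there. Thus no block contains a contact point above $1$. By Lemma~\ref{lem:blocks}(a), every optimal strategy has $Z=1$ when $B\in(l,r)$ and $Z=B$ when $B>r$. \qed

\subsection{Proof of Theorem \ref{thm:regular}}

\paragraph{Part 1.}
Here $C$ denotes finite positive constants that depend only on $\beta$ and the signal distribution. Let $\pi_z$ be the price in problem $(\infty,z)$, and let $h(x)=x^\kappa u(x)$ for $x>0$.

\step{1}{$h(z)$ has a positive limit $\bar h$ as $z\to\infty$.}
By Jensen's inequality, $\beta^t\zeta_t^{-\kappa}$ stopped at $\tau$ is a supermartingale. So for $z\geqslant1$,
\begin{equation}\label{eq:upper}
u(z)\leqslant\alpha_\infty(z)\leqslant\E[\beta^\tau\zeta_\tau^{-\kappa}]\leqslant z^{-\kappa}.
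\end{equation}
Thus $0<h\leqslant1$. By \eqref{eq:lip}, $h$ is Lipschitz in $\ln z$ on $[1,\infty)$.

Let $\tilde\E$ refer to independent draws from the density $\beta y^{-\kappa}g(y)$. Truthful reporting is feasible, so $h(z)\geqslant\tilde\E h(z\Lambda)$ for $z\geqslant1$. Under this law $\ln\Lambda$ has a density and a finite negative mean. For a random walk with such steps, the undershoot at first passage below a level converges in law, as the level tends to $-\infty$, to an absolutely continuous distribution. This is the renewal theorem applied to ladder heights \citep[Sections XI.4 and XII.2]{Fel}. Stop $z\Lambda_1\cdots\Lambda_t$ when it first falls below $x$. Optional stopping gives a random variable $O\in(0,1)$, whose law does not depend on $x$, with
\begin{equation}\label{eq:renewal}
\liminf_{z\to\infty}h(z)\geqslant\tilde\E h(xO)\qquad\text{for every }x\geqslant1.
\end{equation}
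In particular $\bar h:=\limsup_{z\to\infty}h(z)>0$.

We now use a maximum argument of Choquet--Deny type. Take $z_i\to\infty$ with $h(z_i)\to\bar h$, and let $z_iY_i$ be optimal at $z_i$. Along a subsequence, $h(z_i\,\cdot)$ converges locally uniformly on $(0,\infty)$ to a continuous $h_\infty\leqslant\bar h$. We may also assume that $(\Lambda,Y_i)$ converges in law to $(\Lambda,Y)$, with $\E[\Lambda\mid Y]=Y$. Since $\E Y_i^{-2\kappa}\leqslant\E\Lambda^{-2\kappa}$, we can pass to the limit in $h(z_i)=\beta\E[Y_i^{-\kappa}h(z_iY_i)]$:
\[
\bar h=\beta\E[Y^{-\kappa}h_\infty(Y)]\leqslant\bar h\,\beta\E Y^{-\kappa}\leqslant\bar h.
\]
Equality forces $Y=\Lambda$, and then $h_\infty\equiv\bar h$. Taking $x=z_i$ in \eqref{eq:renewal} and letting $i\to\infty$ gives $\liminf h\geqslant\bar h$. As a consequence, $u(z)\geqslant z^{-\kappa}/C$ on $[1,\infty)$.

\step{2}{The rescaled prices $\hat\pi_z(y)=z^\kappa\pi_z(zy)$ converge to $\bar hy^{-\kappa}$.}
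The difference $\hat\pi_z(\Lambda)-\Lambda^{-\kappa}h(z\Lambda)$ is nonnegative. Its mean is $h(z)/\beta-\E[\Lambda^{-\kappa}h(z\Lambda)]$, which tends to $0$. This gives convergence in $L^1$ under the law of $\Lambda$. Monotonicity then gives pointwise convergence, and convexity gives convergence of the one-sided derivatives.

Let $\phi_z(x)=\beta\E\pi_z(x\Lambda)$. We can write $\pi_z(x)=\pi_z(\infty)+\int(y-x)^+d\pi_z'(y)$ with a finite measure $d\pi_z'$. As $y^2g(y)$ is bounded and continuous, $\phi_z$ is $C^2$, and
\[
-z\phi_z'(z)=\beta z^{-\kappa}\E[-\Lambda\hat\pi_z'(\Lambda)],\qquad z^2\phi_z''(z)=\beta z^{-\kappa}\int y^2g(y)\,d\hat\pi_z'(y).
\]
Restricting both integrals to $[1,2]$ shows that, for large $z$,
\begin{equation}\label{eq:phi}
-z\phi_z'(z)\geqslant z^{-\kappa}/C,\qquad z^2\phi_z''(z)\geqslant z^{-\kappa}/C.
\end{equation}
The first bound extends to all $z\geqslant1$, because $-z\phi_z'(z)\geqslant\beta\E[B;B<z^*]$. Since $\phi_z$ touches $u$ from above at $z$, we obtain $-u'(z)\geqslant z^{-\kappa-1}/C$ for almost all $z>1$.

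\step{3}{There is $Q<\infty$ such that every pool $(x_1,x_2)$ of every $\pi_z$ has $x_2/x_1\leqslant Q$.}
If $1$ is the only contact point in the pool, its mean is $1$. Then $x_2/x_1\leqslant\bar r/z^*$ by Lemma~\ref{lem:regular}(b). Otherwise take a contact point $m>1$ in it. Lemma~\ref{lem:blocks}(c), Step~1 and \eqref{eq:upper} give $(x_1\vee1)^{-\kappa}/C\leqslant m^{-\kappa}$. As $x_1\geqslant z^*$, it follows that $m\leqslant Cx_1$. The line of the pool lies above $u$ just to the left of $m$, so by Step~2 its slope is at most $-m^{-\kappa-1}/C$. Its value is at most $m^{-\kappa}$ at $m$ and is nonnegative at $x_2$. Hence $x_2\leqslant Cm$.

\step{4}{There is $K<\infty$ such that $z^2u''\geqslant-Kz^{-\kappa}$ on $(1,\infty)$, in the sense of distributions.}
Let $\psi(x)=(1+x)^{-\kappa}$. The functional $X\mapsto(\beta\E X^{-\kappa})^{-1/\kappa}$ is superadditive on positive variables, by the reverse Minkowski inequality. So for $z\geqslant1$ and any feasible $Z$,
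\begin{equation}\label{eq:psi}
\beta\E\psi(Z)\leqslant\beta\E\psi(z\Lambda)\leqslant(\beta^{-1/\kappa}+z)^{-\kappa}\leqslant\psi(z)-z^{-\kappa-1}/C.
\end{equation}
We prove $z^2u_n''\geqslant-K\psi$ by induction on finite $n$. It holds for the convex function $u_1$.

Fix $z>1$ and the canonical solution $Z$ of problem $(n,z)$. At odds $(1+\eps)z$, start from the same map from $\Lambda$ to messages. It induces $(1+\eps)Z$. On the event $\{Z>1\}$, the variable $Z$ is bounded away from $1$, because it takes at most two values in the lowest pool. By the induction hypothesis, the symmetric second difference in $\eps$ of $\E[u_n((1+\eps)Z);Z>1]$ is at least $-K\eps^2(1+o(1))\E\psi(Z)$.

Let $M=\PP(Z=1)$. If $M=0$, the payoff on $\{Z\leqslant1\}$ is affine in $\eps$. If $M>0$, the message that induces $1$ is sent on a right neighborhood of $l$. Keep its odds at $1$ by moving the stopping cutoff for $B=z\Lambda$ from $l$ to $l+\delta$. This requires
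\[
\eps M+\int_l^{l+\delta}\big(1-(1+\eps)x\big)g_z(x)\,dx=0,\qquad\text{so}\qquad\delta=-\frac{\eps M}{(1-l)g_z(l)}+o(\eps).
\]
The payoff of this message can be computed from the line $\lambda$ of the lowest pool, as $\lambda(1)=u_n(1)$. Since $1-x-\lambda(x)=(1-s)(l-x)$, the payoff on $\{Z\leqslant1\}$ is an affine function of $\eps$ plus
\[
(1-s)\int_l^{l+\delta}\big(l-(1+\eps)x\big)g_z(x)\,dx=-(1-s)g_z(l)\Big(\frac{\delta^2}{2}+l\eps\delta\Big)+o(\eps^2).
\]
As $\eps\delta\leqslant0$, this is at least $-g_z(l)\delta^2/2+o(\eps^2)$. In both cases Lemma~\ref{lem:regular}(d) gives
\[
Du_{n+1}(z)\geqslant-\beta K\E\psi(Z)-Cz^{-\kappa-1}.
\]
By \eqref{eq:psi}, the right side is at least $-K\psi(z)$ once $K$ exceeds a constant independent of $n$ and $z$. This completes the induction, and the bound passes to the uniform limit $u$.

\step{5}{There is $x^*<\infty$ such that $u$ is strictly convex on $[x^*,\infty)$.}
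Fix $z>1$ and the canonical solution of problem $(\infty,z)$. At odds $x=(1+\eps)z$, now keep the same map from \emph{private odds} to messages. Every message stays within its pool, so the expected price of the induced odds is $\E\pi_z(x\Lambda)$. We bound the amount by which the payoff falls short of this.

Consider a message in a pool $(x_1,x_2)$, and let $m(x)$ be the odds it induces. The derivative of $m(x)$ in $\ln x$ is the covariance of $x\Lambda$ and $-(\ln k)'(\ln\Lambda)$, conditional on the message. A covariance is bounded by the product of the ranges, which here is at most $(x_2-x_1)J\ln(x_2/x_1)$. By Step~3,
\begin{equation}\label{eq:move}
|m(x)-m(z)|\leqslant C|\eps|\,x_1\ln^2(x_2/x_1).
\end{equation}

Suppose that $m(z)>1$. For small $\eps$, all such messages also have $m(x)>1$. On the part of the pool above $1$, the function $\pi_z-u$ is nonnegative and vanishes at the interior point $m(z)$. By Step~4, subtracting $\frac K2x_1^{-\kappa-2}(\,\cdot-m(z))^2$ from it leaves a concave function. Nonnegativity of $\pi_z-u$ forces the supergradient of this concave function at $m(z)$ to be zero. Therefore
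\[
(\pi_z-u)(m(x))\leqslant\tfrac K2x_1^{-\kappa-2}\big(m(x)-m(z)\big)^2\leqslant C\eps^2x_1^{-\kappa}\ln^4(x_2/x_1).
\]
Let $\Delta_z(y)=\ln(x_2/x_1)$ if $y$ lies in a pool $(x_1,x_2)$ of $\pi_z$, and $\Delta_z(y)=0$ otherwise. The total shortfall from these messages is at most $C\eps^2\E[(x\Lambda)^{-\kappa}\Delta_z(x\Lambda)^4]$. This expectation is continuous in $x$, because $\Delta_z$ is bounded and $y^{-\kappa}g_x(y)$ is $L^1$-continuous in $x$.

Suppose next that a message has $m(z)=1$ and probability $M>0$. Restore its odds to $1$ by moving the stopping cutoff to $l+\delta$. By \eqref{eq:move}, $|\delta|\leqslant C|\eps|M/((1-l)g_z(l))$ for small $\eps$. Each reassigned experience earns the smaller of $1-y$ and $\lambda(y)$ instead of the larger, a loss of at most $|\delta|$. This shortfall is at most $2g_z(l)\delta^2\leqslant C\eps^2z^{-\kappa-1}$, by Lemma~\ref{lem:regular}(d). The remaining truthful reports cause no shortfall, by Lemma~\ref{lem:blocks}(a).

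Since $u(z)=\phi_z(z)$, we conclude that
\[
Du(z)\geqslant z^2\phi_z''(z)-Cz^{-\kappa}\E\big[\Lambda^{-\kappa}\Delta_z(z\Lambda)^4\big]-Cz^{-\kappa-1}.
\]
For each $y>0$, we have $\Delta_z(zy)\to0$ as $z\to\infty$. Otherwise a subsequence of the $\hat\pi_z$ would be affine on a fixed interval, contradicting Step~2. The expectation thus tends to $0$ by dominated convergence. By \eqref{eq:phi}, $Du(z)>0$ for all large $z$.

\step{6}{High private beliefs are revealed.}
Take $x^*>1$ and any $z\geqslant1$. By Step~5 no block of $\pi_z$ contains a contact point above $x^*$. So a block that is not a pool ends at or below $x^*$. A pool starts below $x^*$, and by Step~3 it ends below $Qx^*$. Lemma~\ref{lem:blocks}(a) now gives $Z=B$ whenever $B>Qx^*$. Let $\bar b$ be the belief with odds $Qx^*$.

\paragraph{Part 2.}
We verify \eqref{eq:ends} and then locate the cutoffs.

\step{7}{The condition $J\ln^2(\bar r/z^*)<6$ implies \eqref{eq:ends}.}
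Take $z,l,r$ as in Proposition~\ref{prop:single}, and write \eqref{eq:ends} as $M<2A$. Let $\xi(x)=-(\ln k)'(\ln(x/z))$. We have $A=[(x-1)k(\ln(x/z))]_l^r$ and $\int_l^r(x-1)g_z\,dx=0$. Writing $A$ as the integral of a derivative gives
\[
M-A=\int_l^r(x-1)\big(\xi(x)-\xi(1)\big)g_z\,dx\leqslant JM\,\E[(B-1)\ln B\mid l<B<r].
\]
Let $\omega(a)=\ln\E[B^a\mid l<B<r]$. Since $\omega(0)=\omega(1)=0$, the last expectation is $\omega'(1)-\omega'(0)=\int_0^1\omega''(a)\,da$. Each $\omega''(a)$ is the variance of a log-concave density on an interval of length $\ln(r/l)$. It is therefore at most $\ln^2(r/l)/12$.\footnote{On an interval of length $2a$, subtract from a log-concave density the truncated exponential density with the same mean. The difference vanishes or has sign pattern $-,+,-$, so the exponential has the weakly larger variance. With rate $\nu$, that variance is $\nu^{-2}-a^2/\sinh^2(\nu a)\leqslant a^2/3$.} By Lemma~\ref{lem:regular}(b), $r/l\leqslant\bar r/z^*$. Hence $M-A<M/2$.

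\step{8}{Both cutoffs are strictly decreasing.}
Equation \eqref{eq:three} gives
\[
\frac{u(1)}{1-l}+\frac{u(1)-u(r)}{r-1}=1.
\]
By strict convexity, this makes $l$ a strictly increasing function of $r$ that does not depend on $z$. The mean of the pool is $1$ at every $z$. By Lemma~\ref{lem:regular}(b), a rise in $z$ must lower both cutoffs.

\step{9}{The condition holds in the stated cases.}
As $\beta\to0$, we have $z^*\to1$ by \eqref{eq:fb}, and hence $\bar r\to1$.

For normal utilities, the law of $\ln\Lambda$ under $H$ is that of $-\ln\Lambda$ under $L$. So $\bar r=1/z^*$, and the condition reads $\ln^2z^*<3d^2/2$. The bound $z^*\geqslant1-\beta$ settles the case $\beta<1-e^{-d\sqrt{3/2}}$.

For the other case, apply $1+\kappa-\kappa y\leqslant y^{-\kappa}$ to $y=\Lambda_1\cdots\Lambda_\tau$. Optional stopping of the martingale $\beta^t(\Lambda_1\cdots\Lambda_t)^{-\kappa}$ gives $(1+\kappa)\E\beta^\tau-\kappa\E_H\beta^\tau\leqslant1$. Hence $z^*\geqslant\kappa/(1+\kappa)$. Here $\kappa(\kappa+1)d^2=2\ln(1/\beta)$. The logarithmic mean exceeds the geometric mean, so
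\[
\ln^2z^*\leqslant\ln^2(1+1/\kappa)<\frac1{\kappa(\kappa+1)}=\frac{d^2}{2\ln(1/\beta)}.
\]
This is at most $3d^2/2$ when $\beta\leqslant e^{-1/3}$.

\paragraph{Part 3.}
Now the constants $C$ do not depend on $\beta\in[1/2,1)$. For $z\geqslant1$, define
\[
T(z)=\frac{u(1)-u(z)}{(1-\beta)u(1)}\geqslant0.
\]

\step{10}{$T(z)\leqslant C\sqrt z$, and $T(z)\leqslant1+o(z-1)$ as $z\downarrow1$, uniformly in $\beta$.}
For $z>1$, let $r_0(z)>1$ solve $\E[B\mid B\leqslant r_0]=1$. Equivalently, $\E[B-1;B>r_0]=z-1$. Since $\Lambda$ is unbounded, $r_0(z)\to\infty$ as $z\downarrow1$.

Consider the profile that pools $\{B\leqslant r_0\}$ and reveals the rest until the odds equal $1$, and is optimal from then on. Let $\tau_1$ be the time at which the odds reach $1$, and let $W(z)=\E\tau_1$. The function $W$ does not depend on $\beta$. From $u(z)\geqslant u(1)\E\beta^{\tau_1}$ we get $T(z)\leqslant W(z)$. Next,
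\[
\PP(\tau_1>t)\leqslant\PP(z\Lambda_1\cdots\Lambda_t>1)\leqslant\sqrt z\,\big(\E\sqrt\Lambda\big)^t,
\]
and $\E\sqrt\Lambda<1$. So $W(z)\leqslant C\sqrt z$. Finally,
\[
W(z)=1+\E[W(B);B>r_0]\leqslant1+C\frac{\sqrt{r_0}}{r_0-1}(z-1)=1+o(z-1).
\]

\step{11}{As $\beta\to1$, $\liminf T(z)\geqslant1$ for each $z>1$, and $\liminf T(4)\geqslant1+a$ with $a=1/(4\E\Lambda^2)$.}
Let $\eta=1-u(1)\in(0,1)$. At odds $1$, a reviewer can use the single pool with left end $\eta$. By Step~10 this gives
\[
u(1)/\beta\geqslant u(1)+\Gamma(\eta)-C(1-\beta)u(1)\E\sqrt\Lambda.
\]
Thus $\Gamma(\eta)\leqslant C(1-\beta)u(1)$, and $\eta\to0$ as $\beta\to1$.

For every $x>0$, monotonicity gives $u(x)\leqslant u(1)+(\eta-x)^+-(u(1)-u(2))\mathbf 1\{x\geqslant2\}$. Apply this to an optimal $Z$ at $z>1$, and use $\E(\eta-Z)^+\leqslant z\Gamma(\eta/z)$. We obtain
\[
T(z)\geqslant1-Cz\frac{\Gamma(\eta/z)}{\Gamma(\eta)}+\beta T(2)\PP(Z\geqslant2).
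\]
The middle term tends to zero by Lemma~\ref{lem:regular}(c), which proves the first claim. At $z=4$ we have $\E Z=4$ and $\E Z^2\leqslant16\E\Lambda^2$. The Paley--Zygmund inequality gives $\PP(Z\geqslant2)\geqslant a$, which proves the second.

\step{12}{$u$ is not convex on $[1,\infty)$ when $\beta$ is close to $1$.}
By Step~10, fix $y\in(1,2)$ with $W(y)<1+a(y-1)/7$. Let $x=(1+y)/2$. Then $y$ is a convex combination of $x$ and $4$, with weight at least $(y-1)/6$ on $4$. By Step~11, the same combination of $T(x)$ and $T(4)$ has limit inferior at least $1+a(y-1)/6$. So it exceeds $T(y)$ for all $\beta$ above some $\bar\beta<1$. For each such $\beta$, the value $u(y)$ exceeds the chord of $u$ between $x$ and $4$ by some $\mu>0$.

\step{13}{At high public odds, some review with $Z>1$ is not truthful.}
Fix $\beta>\bar\beta$. Any price $\pi_z$ is convex and has $\pi_z(y)\geqslant u(y)$. So $\pi_z-u\geqslant\mu$ at $x$ or at $4$. Since $\pi_z$ is $1$-Lipschitz and $u$ is decreasing, $\pi_z>u$ on an interval $I$ equal to $(x,x+\mu)$ or $(4,4+\mu)$. By Lemma~\ref{lem:blocks}, every optimal strategy has $Z\ne B$ and $Z\geqslant1$ when $B\in I$.

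Markov's inequality conditional on $Z=1$ gives $\PP(Z=1)\leqslant\frac{x}{x-1}\PP(B\leqslant x)$. By Lemma~\ref{lem:regular}(c), this is $o(\PP(B\in I))$ as $z\to\infty$, for either choice of $I$. Hence $\PP(Z>1,\ Z\ne B)>0$ for all large $z$.

In particular, no single-pool strategy is optimal at large $z$. From any prior in $[\bar p,1)$, a single-pool profile reaches such odds after one purchase with positive probability. Its exit value is therefore strictly below $u$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

\step{1}{There are admissible signals with $\Lambda_i\to1/2$ in probability and with densities constant on $(0,1/4]$.}
Take a smooth positive density on $(0,\infty)$ that is constant on $(0,1/4]$ and has an exponential tail. Give it weight $1/i$. Give weight $1-2/i$ to a smooth density supported within $1/i$ of $1/2$. Give the remaining weight to a smooth density supported on an interval of length one, placed so that the mixture has mean $1$. For large $i$, that interval lies near $i/2$.

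Let the mixture $g^{(i)}$ be the density of $\Lambda_i$ under $L$, and let $yg^{(i)}(y)$ be its density under $H$. In both states, $\ln\Lambda_i$ has a smooth, bounded, positive density on $\mathbb R$ and a finite mean. The mean is larger under $H$. So an increasing affine function $v$ of $\ln\Lambda_i$ has means $L$ and $H$, and it satisfies the assumptions of \citet{SS}. Let $u^{(i)}$ be the resulting exit value.

\step{2}{Along a subsequence, $u^{(i)}$ converges to \eqref{eq:stairs} locally uniformly on $[1,\infty)$.}
By Lemma~\ref{lem:price}, a subsequence converges locally uniformly to a continuous nonincreasing $w$. Every feasible $Z$ satisfies $\E(z/2-Z)^+\leqslant\E(z/2-z\Lambda_i)^+\to0$. By monotonicity,
\[
w(z)\leqslant\beta\max\{1-z/2,\ w(1\vee z/2)\}.
\]
Truthful reporting gives $w(z)\geqslant\beta(1-z/2)$ for $z<2$, and $w(z)\geqslant\beta w(z/2)$ for $z>2$. For $1<z<2$, pool the event $\{B\leqslant r_0\}$ with conditional mean $1$. It contains $\{B\leqslant1\}$, whose probability tends to one, so $w(z)\geqslant\beta w(1)$. By continuity, the displayed inequality is an equality for all $z\geqslant1$. It forces $w(1)=\beta/2$, and then \eqref{eq:stairs}. In particular $w(2^j)=\beta^{j+1}/2$.

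\step{3}{For large $i$ and $z$ there are at least $N$ pools.}
Choose an integer $q$ with $\beta^{q-4}<1/2$. For $j\in\{q,2q,\dots,Nq\}$, let $I_j=(2^{j-1},2^{j+1})$. The function $w$ is not convex on $I_j$, and $w(1)w(2^{j+1})>w(2^{j+q-2})$. Fix $i$ so large that $u=u^{(i)}$ has both properties for these finitely many $j$. Let $z\geqslant2^{Nq+2}$, so that $B$ has constant density on $(0,2^{Nq}]$.

Each $I_j$ meets a pool. Otherwise Lemma~\ref{lem:blocks}(a) and continuity would give $u=\pi$ on $I_j$, making $u$ convex there.

Suppose that one pool $(x_1,x_2)$ meets both $I_j$ and $I_{j'}$, with $j'\geqslant j+q$. Then $x_1<2^{j+1}$ and $x_2>2^{j+q-1}$. Its mean is at least that of the uniform law on $(x_1,2^{j+q-1})$. So it contains a contact point $m\geqslant2^{j+q-2}$. By Lemma~\ref{lem:blocks}(a,b), an optimal profile closes the market only at odds below $1-u(1)$. Hence $u(m)\geqslant u(1)\alpha_\infty(m)$. Lemma~\ref{lem:blocks}(c) now gives
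\[
u(1)u(2^{j+1})\leqslant u(1)\alpha_\infty(m)\leqslant u(m)\leqslant u(2^{j+q-2}).
\]
This contradicts the choice of $i$. The $N$ intervals therefore meet $N$ different pools. \qed

\end{document}
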